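# The Price of Gradient Search in Fusion Inspired Channel Design: A Square-Root Law and a Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the design of a secondary linear channel whose output is fused with that of a fixed primary channel. Signals and noises are Gaussian with nonsingular covariances, and the information gain is maximized under a total power constraint. Wang, Wang and Scharf solved this problem when the conditional covariance of the secondary signal has condition number $\kappa=1$, and proposed two gradient searches on a sphere for the general case. We find the worst-case ratio of the optimal gain to the gain of a local maximum, including its leading constant as $\kappa\to\infty$. Over all dimensions, this ratio is $\frac14\sqrt\kappa+O(1)$ for general channel noise and $\frac19(16\kappa)^{1/3}+O(\kappa^{1/6})$ for white channel noise. It equals one at $\kappa=1$. With a sufficiently small constant step size and a uniformly random start, both searches satisfy the upper bounds almost surely. On explicit systems they suffer the matching losses with probability tending to one as the signal dimension grows.

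## 1. Introduction

A signal of interest $\theta$ and a correlated signal $\phi$ are observed through the two-channel system

$$x=F\theta+u,\qquad y=G\phi+v. \tag{1}$$

The primary matrix $F$ is given. The secondary matrix $G$ is to be chosen, subject to $\operatorname{tr}(GG^T)\le P$, so that $y$ adds as much information about $\theta$ as possible. Wang, Wang and Scharf [1] posed this problem, extending their work on compression [2]. They found a mercury/waterfilling solution when the covariance of $\phi$ given $\theta$ is a multiple of the identity. For other covariances they proposed an extrinsic and an intrinsic gradient search, which they tested with random starts and a constant step size. They gave no bound on how much of the optimal gain these searches recover.

Several related nonconvex problems are well understood. When $v$ is white, the gain is the secrecy rate of a degraded wiretap channel, and the problem is convex in $G^TG$ if there is no limit on the number of rows [3]. Factorizations of convex problems have no spurious local optima that are rank deficient [4]. For unconstrained strongly convex objectives they have none at all once the search rank is a large enough multiple of the solution rank [5]. Determinant ratios without a noise term also have no spurious local optima [6]. The closest result in spirit is [7], which bounds the suboptimality of every local maximum for a class of low-rank problems with linear objectives. None of these results covers (1) in general: the number of rows is prescribed, and in colored noise the power is not a function of the matrix $G^TQ_{vv}^{-1}G$ that determines the gain. Recent work on gradient ascent for mutual information in linear Gaussian networks guarantees only stationarity [8].

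In this paper we measure the departure from the solved case by the condition number $\kappa$ of the covariance of $\phi$ given $\theta$. Under the Gaussian assumptions of Section 2, we prove that every local maximum is within a factor $\frac14\sqrt\kappa+6$ of the optimum. In white noise the factor improves to $\frac19(16\kappa)^{1/3}+O(\kappa^{1/6})$. These bounds do not depend on the dimensions, the power or the primary channel, and the covariances need not commute. To our knowledge they are the first dimension-free guarantees for local maxima of this problem.

We then show that neither the exponents nor the leading constants can be improved. The examples defeat the algorithms themselves: with a small constant step size, a random start is trapped with probability tending to one as the dimension of $\phi$ grows.

Section 2 states the problem. Section 3 gives the guarantees, and Section 4 constructs the systems that attain them. Section 5 compares the two laws, and Section 6 concludes. Proofs are in the appendices.

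*Notation*: $Q_{zz}$ is the covariance of $z$, and $Q_{zz|z'}$ is its conditional covariance given $z'$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $\preceq$ is the positive semidefinite order. Noise is *white* if its covariance is a multiple of the identity. Logarithms are natural.

## 2. Overview

### 2.1. Problem Statement

We assume throughout:

- a1) $\theta\in\mathbb R^p$ and $\phi\in\mathbb R^q$ are jointly Gaussian with a known positive definite joint covariance.
- a2) $u$ and $v\in\mathbb R^t$ are centered Gaussian vectors with known positive definite covariances.
- a3) $u$, $v$ and $(\theta,\phi)$ are independent.

Put $M=Q_{\phi\theta}Q_{\theta\theta}^{-1}$ and

$$B=Q_{\phi\phi|\theta},\qquad S=MQ_{\theta\theta|x}M^T,\qquad A=B+S,\qquad \kappa=\frac{\lambda_{\max}(B)}{\lambda_{\min}(B)}.$$

By [1, Section 2], the information gain $I(\theta;x,y)-I(\theta;x)$ equals

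$$D(G)=\tfrac12\log\det(Q_{vv}+GAG^T)-\tfrac12\log\det(Q_{vv}+GBG^T). \tag{2}$$

Its maximum under the power constraint is denoted by $D^*$. We exclude the trivial case $S=0$.

Every pair $B\succ0$, $S\succeq0$ arises from some system. Take $p=q$ and any primary channel, and let $\phi$ be $S^{1/2}Q_{\theta\theta|x}^{-1/2}\theta$ plus independent noise of covariance $B$.

We may rescale $G$, rotate its rows, and scale $A,B,Q_{vv}$ by a common factor. Hence, without loss of generality,

$$P=1,\qquad Q_{vv}=\operatorname{Diag}(\nu_1,\dots,\nu_t),\quad \nu_1\le\dots\le\nu_t,\qquad I\preceq B\preceq\kappa I. \tag{3}$$

A point of the sphere $\|G\|=1$ is *critical* if the intrinsic gradient of $D$ vanishes there. It is a *second-order point* if the intrinsic Hessian is also negative semidefinite. Every local maximum on the sphere is a second-order point.

### 2.2. A Discussion of the Residual Information Gain

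Let $g_1,\dots,g_t$ be the columns of $X=G^TQ_{vv}^{-1/2}$. Put $s_i=\|g_i\|^2$ and $K=XX^T$. The sphere becomes $\sum_i\nu_is_i=1$, and

$$2D(G)=f(K):=\log\det(I+AK)-\log\det(I+BK).$$

Define

$$\bar A=(A^{-1}+K)^{-1},\qquad \bar B=(B^{-1}+K)^{-1},\qquad \bar S=\bar A-\bar B\succeq0.$$

These matrices replace $A,B,S$ once $y$ has been observed:

$$f(K+\Delta)-f(K)=\log\det(I+\bar A\Delta)-\log\det(I+\bar B\Delta). \tag{4}$$

In particular, $f$ is nondecreasing in the semidefinite order. By (3),

$$(I+K)^{-1}\preceq\bar B\preceq(\kappa^{-1}I+K)^{-1}. \tag{5}$$

One further measurement $z^T\phi$, taken in unit noise, would increase $f$ by

$$\psi(z)=\log\Big(1+\frac{z^T\bar Sz}{1+z^T\bar Bz}\Big).$$

Two measurements can be worth more together than separately, because one can cancel noise in the other. Even so, the optimum is controlled by single measurements that jointly respect the power budget.

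**Lemma 1.** *For every $G$ on the sphere there are $z_1,\dots,z_t\in\mathbb R^q$ such that*

$$\sum_i\nu_i\|z_i\|^2\le1\qquad\text{and}\qquad 2D^*\le f(K)+\sum_i\psi(z_i).$$

The proof is in Appendix A. It compares a design with its union with an optimal design, an idea from the analysis of local search for submodular functions [9].

## 3. Analytical Guarantees

We first describe second-order points. The next lemma assigns each row a share $d_i$ of the gain and limits what any orthogonal direction could offer in its place.

**Lemma 2.** *Let $G$ be a second-order point. After an orthogonal mixing of rows with equal $\nu_i$, the vectors $g_i$ are orthogonal and $s_1\ge\dots\ge s_t$. There is $\mu>0$ such that $\bar Sg_i=w_ig_i$, where $w_i=\mu\nu_i$. The numbers*

$$r_i=\frac{w_i}{1-g_i^T\bar Ag_i}>0,\qquad c_i=\frac{r_i}{1+r_is_i},\qquad d_i=\log(1+r_is_i)$$

*satisfy*

$$z^T\bar Sz\le r_i\big(\|z\|^2+s_i\,z^T\bar Bz\big)\quad\text{for all } z\perp g_i, \tag{6}$$

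$$w_i(1+s_i)\le c_i\le w_i(1+\kappa s_i), \tag{7}$$

$$w_is_i\le c_is_i\le d_i,\qquad \sum_i d_i\le f(K). \tag{8}$$

The proof is in Appendix B. Combining the two lemmas gives the guarantees.

**Theorem 1.** *Under a1)–a3), every second-order point $G$ has the following properties.*

*(a) For arbitrary $Q_{vv}$,*

$$D^*\le\Big(\frac{\sqrt\kappa}{4}+6\Big)D(G).$$

*(b) If $v$ is white,*

$$D^*\le\Big[\Big(1+\frac{(16\kappa)^{1/6}}3\Big)^2+2\Big]D(G).$$

*(c) If $\kappa=1$, then $D(G)=D^*$ for arbitrary $Q_{vv}$.*

The proof is in Appendix C. By part (c), local search meets no spurious maximum in the case solved in [1]. The next section shows that spurious maxima occur for every $\kappa>1$.

## 4. Limits of the Numerical Algorithms

### 4.1. Extrinsic and Intrinsic Gradient Search

Let $\mu(G)=\operatorname{tr}(G^T\nabla D)\ge0$, and let $\eta=\nabla D-\mu(G)G$ be the intrinsic gradient. With constant step size $\delta$, both algorithms of [1] take the form

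$$G^+=\frac{G+\tau\eta}{\sqrt{1+\tau^2\|\eta\|^2}},\qquad
\tau=\begin{cases}\delta/(1+\delta\mu(G))&\text{(extrinsic)},\\ \tan(\delta\|\eta\|)/\|\eta\|&\text{(intrinsic)}.\end{cases} \tag{9}$$

In the intrinsic case $\tau=\delta$ when $\eta=0$. A *random start* is a uniformly distributed point of the sphere.

**Lemma 3.** *Fix a system and a sufficiently small $\delta>0$. Along either search the iterates converge to a critical point, and $D$ increases strictly at every step with $\eta\neq0$. From a random start, the limit is almost surely a second-order point.*

Appendix D derives this from the general results of [10] and [11]. Theorem 1 therefore applies almost surely to the limit of either search.

### 4.2. A Family of Traps

Let $\kappa>1$ and $q=N+J$ with $N\ge t$. For positive $\epsilon,a_1,\dots,a_J$, set

$$B=\operatorname{Diag}(\kappa I_N,\,I_J),\qquad S=\epsilon\operatorname{Diag}(\kappa I_N,\,a_1,\dots,a_J). \tag{10}$$

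We call the first $N$ coordinates *noisy* and the last $J$ *clean*. A row with $s_i=s$ that measures a noisy coordinate, or the $j$th clean coordinate, has value

$$f_0(s)=\log\Big(1+\frac{\epsilon\kappa s}{1+\kappa s}\Big),\qquad f_j(s)=\log\Big(1+\frac{\epsilon a_js}{1+s}\Big),$$

respectively. These functions are increasing and strictly concave. For $s>0$,

$$f_j(s)-f_0(s)\ \text{ has the sign of }\ a_j-\frac{\kappa(1+s)}{1+\kappa s}, \tag{11}$$

and the fraction in (11) decreases with $s$.

In a *coordinate design*, all rows are nonzero and measure distinct single coordinates. Write $f_{[i]}$ for the function belonging to row $i$. Then $f(K)=\sum_if_{[i]}(s_i)$. A coordinate design on the sphere is critical exactly when $f_{[i]}'(s_i)/\nu_i$ does not depend on $i$.

Write $G=[Y,h_1,\dots,h_J]$, where $Y$ has $N$ columns. The *state* of $G$ is $(Z,h_1,\dots,h_J)$ with $Z=YY^T$. The gain depends only on the state, and (9) induces a map on states that does not depend on $N$ (Appendix E).

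**Lemma 4.** *Let $G^\circ$ be a critical coordinate design for (10). Assume that it measures only noisy coordinates, or that $v$ is white. Assume also that moving one row to an unmeasured coordinate, at unchanged power, strictly lowers the gain unless both coordinates are noisy.*

*Then $G^\circ$ is a local maximum. For each sufficiently small $\delta$, its state has an open neighborhood $V$ that the search never leaves and on which $D\le D(G^\circ)$. In white noise, $V$ also contains the states of all row rotations of $G^\circ$.*

The proof is in Appendix E.

### 4.3. Colored Noise

**Example 1.** In (10), take $J=1$ and $a_1=(1-\epsilon)\sqrt\kappa$ with $0<\epsilon<1$. Let $s_1=\kappa^{-1/2}$, choose $s_2=\dots=s_t\in(0,s_1)$, and set

$$\nu_i=\frac{f_0'(s_i)}{\sum_l s_lf_0'(s_l)}.$$

Let $G^\circ$ measure $t$ noisy coordinates with these values of $s_i$.

At its present power, every row prefers a noisy coordinate to the clean one. Yet the clean coordinate saturates much later. It becomes far more valuable if the whole budget is moved to the first row, which has the least channel noise.

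**Theorem 2.** *Let $\kappa>1$ and*

$$\rho<\frac{(1+\sqrt\kappa)^2}{4\sqrt\kappa}.$$

*There are $t$ and $\delta_0>0$ such that, for every $q>t$, some system with condition number $\kappa$ has a local maximum $G^\circ$ with $D^*>\rho D(G^\circ)$, and the following holds.*

*Run either search from a random start with a constant step size $0<\delta<\delta_0$. For all large $q$, with probability at least $1-e^{-cq}$, no iterate has gain above $D(G^\circ)$. Here $c>0$ does not depend on $q$.*

*If $\rho\le\sqrt\kappa/8$, one may take $t=2$.*

The proof is in Appendix F. On these systems, exponentially many random restarts are needed to exceed $D(G^\circ)$. Moreover, the ratio at a local maximum is unbounded already for $t=2$ and $q=3$. In colored noise, therefore, no bound in terms of the dimensions alone is possible.

### 4.4. White Noise

**Example 2.** Let $\kappa\ge108$ and $m=(\kappa/4)^{1/3}\ge3$. In (10), take $J=t=\lceil2m\rceil$ and put

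$$s_1=m-1,\qquad s_2=\dots=s_t=\frac{m^2-1}{\kappa},\qquad L=\sum_is_i,\qquad Q_{vv}=L^{-1}I.$$

For small $\epsilon$, define $a_1$ by $f_1'(s_1)=f_0'(s_2)$, and set $a_2=\dots=a_t=(1-\epsilon)a_1$. In $G^\circ$, the first row measures the first clean coordinate and the other rows measure noisy coordinates, with these values of $s_i$.

Here one row holds most of the power. The other rows have too little power to prefer a clean coordinate, although sharing the power equally among all the clean coordinates is better.

**Theorem 3.** *Let $\kappa\ge108$ and $t=\lceil(2\kappa)^{1/3}\rceil$. There is $\delta_0>0$ such that, for every $q\ge2t$, some system with white $v$ and condition number $\kappa$ has a local maximum $G^\circ$ with*

$$D^*>\Big(\frac{(16\kappa)^{1/3}}9-\frac1{20}\Big)D(G^\circ),$$

*and the following holds. Run either search from a random start with a constant step size $0<\delta<\delta_0$. With probability tending to one as $q\to\infty$, no iterate has gain above $D(G^\circ)$.*

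The proof is in Appendix G.

## 5. Discussion on the Two Laws

Let $\rho(\kappa)$ be the supremum of $D^*/D(G)$ over all local maxima of all systems with condition number $\kappa$. Let $\rho_{\rm w}(\kappa)$ be the same supremum restricted to white $v$. Theorems 1–3 give

$$\frac{\sqrt\kappa}4+\frac12\le\rho(\kappa)\le\frac{\sqrt\kappa}4+6,\qquad 
\rho_{\rm w}(\kappa)=\frac{(16\kappa)^{1/3}}9+O(\kappa^{1/6}).$$

They also show that $\rho(\kappa)=1$ if and only if $\kappa=1$. Table 1 lists some values.

| $\kappa$ | $\rho(\kappa)$ | $\rho_{\rm w}(\kappa)$ |
|---|---|---|
| $1$ | $1$ | $1$ |
| $10^4$ | $25.5$ to $31$ | $5.9$ to $14.0$ |
| $10^6$ | $250.5$ to $256$ | $27.9$ to $41.6$ |

*Table 1: Proved ranges for the worst-case ratio.*

Both examples use the same mechanism: improvement requires changing the direction of a row and its power at the same time. In colored noise, one quiet row can exploit the whole budget. In white noise no row has that advantage, and Example 2 must spread the improvement over about $\kappa^{1/3}$ rows.

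The lower bounds have two limitations. They use weak correlation (small $\epsilon$), so they concern relative rather than absolute loss. Their statements about random starts also require a small constant step size, and do not cover the exact line search suggested in [1].

## 6. Conclusions

For the Gaussian two-channel system, we have determined the worst-case loss of local search to leading order in $\kappa$. It is $\frac14\sqrt\kappa$ in general and $\frac19(16\kappa)^{1/3}$ in white noise. Both gradient searches of [1], with small constant steps and random starts, obey these laws and attain them on high-dimensional examples. A better leading-order guarantee therefore requires a different start, step rule or algorithm. The exact ratios at a fixed $\kappa>1$ remain open.

## Appendix A. Proof of Lemma 1

Let $X_*$ and $K_*$ belong to an optimal design, and let $n_1\ge\dots\ge n_t$ be the eigenvalues of $X_*^TX_*$. Since the $\nu_i$ are nondecreasing, the trace rearrangement inequality gives

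$$\sum_i\nu_in_i\le\operatorname{tr}(Q_{vv}X_*^TX_*)\le1. \tag{12}$$

Write $K_*=WW^T$ with $W^TW=\operatorname{Diag}(n_1,\dots,n_t)$. Apply Gram–Schmidt to the standard basis of $\mathbb R^t$, starting from the last vector, in the inner product defined by $I+W^T\bar BW$. Scale the resulting vectors $b_i$ to Euclidean length one. Each $b_i$ is supported on $\{i,\dots,t\}$, so $z_i=Wb_i$ satisfies $\|z_i\|^2\le n_i$.

In the basis $(b_i)$ the form $I+W^T\bar BW$ is diagonal. Hadamard's inequality therefore gives

$$\frac{\det(I+W^T\bar AW)}{\det(I+W^T\bar BW)}\le\prod_i\frac{1+z_i^T\bar Az_i}{1+z_i^T\bar Bz_i}.$$

By monotonicity and (4), $2D^*=f(K_*)\le f(K+K_*)\le f(K)+\sum_i\psi(z_i)$. ∎

## Appendix B. Proof of Lemma 2

Expand the Lagrangian $f(XX^T)-\mu\sum_i\nu_i\|g_i\|^2$ using (4). The first-order condition is $\bar Sg_i=w_ig_i$, so $\mu\ge0$. For a perturbation $E=[z_1,\dots,z_t]$, put $\Delta=XE^T+EX^T$. The second-order term is

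$$\mathcal Q(E)=\sum_iz_i^T(\bar S-w_iI)z_i-\tfrac12\operatorname{tr}\big[(\bar A\Delta)^2\big]+\tfrac12\operatorname{tr}\big[(\bar B\Delta)^2\big]. \tag{13}$$

It is nonpositive whenever $\sum_i\nu_ig_i^Tz_i=0$. The matrix inversion lemma gives

$$H:=I-X^T\bar AX=(I+X^TAX)^{-1}\succ0,$$

and the same identity holds for $B$.

*One row.* Let $z_i=z\perp g_i$, with all other columns of $E$ zero. Since $z^T\bar Sg_i=0$, we have $z^T\bar Ag_i=z^T\bar Bg_i$. Hence

$$\mathcal Q(E)=(1-g_i^T\bar Ag_i)\,z^T\bar Sz-w_i\big(\|z\|^2+s_iz^T\bar Bz\big). \tag{14}$$

This proves (6). If $\mu=0$, then (6) and $\bar Sg_i=0$ force $\bar S=0$, and so $S=0$. Thus $\mu>0$. Inequality (6) also shows that

$$g_i=0\quad\Longrightarrow\quad\bar S\preceq w_iI. \tag{15}$$

*Two rows.* Nonzero columns with different $\nu_i$ are eigenvectors of $\bar S$ for different eigenvalues, so they are orthogonal. Within each group of equal $\nu_i$, mix the columns orthogonally so that they become orthogonal with nonincreasing norms. This operation is a symmetry of the problem.

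For nonzero columns, put

$$e_i=g_i/\sqrt{s_i},\qquad\alpha_i=e_i^T\bar Ae_i,\qquad\beta_i=e_i^T\bar Be_i,\qquad\omega_{ij}=\alpha_i\alpha_j-\beta_i\beta_j>0.$$

For $i<j$, take $z_i=\xi e_j$ and $z_j=\zeta e_i$. Then

$$\mathcal Q(E)=(w_j-w_i)(\xi^2-\zeta^2)-\omega_{ij}(\xi\sqrt{s_i}+\zeta\sqrt{s_j})^2.$$

The determinant of this form is $(w_j-w_i)[(s_i-s_j)\omega_{ij}-(w_j-w_i)]$, and it must be nonnegative. Therefore

$$w_j-w_i\le(s_i-s_j)\,\omega_{ij}. \tag{16}$$

When $w_i=w_j$, (16) holds by the ordering within the group. By (15), zero columns come last. Hence $s_1\ge\dots\ge s_t$.

*Shares.* Since $g_i^T\bar Sg_i=w_is_i$, we have $c_i=w_i/(1-g_i^T\bar Bg_i)$. Now (7) follows from (5) and $Kg_i=s_ig_i$. The inequality $c_is_i\le d_i$ is $\gamma/(1+\gamma)\le\log(1+\gamma)$ at $\gamma=r_is_i$.

Finally, delete the zero columns and put $\Pi=X^T\bar SX=\operatorname{Diag}(w_is_i)$. Then

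$$f(K)=\log\det(H+\Pi)-\log\det H=\sum_l\log(1+1/\lambda_l),$$

where the $\lambda_l$ are the eigenvalues of $\Pi^{-1/2}H\Pi^{-1/2}$. The diagonal entries of this matrix are $1/(r_is_i)$. Eigenvalues majorize diagonal entries, and $\log(1+1/\lambda)$ is convex. Thus $f(K)\ge\sum_id_i$. ∎

## Appendix C. Proof of Theorem 1

We use the notation of Appendix B and the tangent inequality

$$\log(1+\gamma)\le d_i+\frac{\gamma-r_is_i}{1+r_is_i}\qquad(\gamma\ge0). \tag{17}$$

By (8), the vectors of Lemma 1 satisfy

$$\sum_iw_i\|z_i\|^2\le\mu=\sum_iw_is_i\le f(K). \tag{18}$$

**Part (a).** We claim that for every $i$ and every $z$, with $n=\|z\|^2$,

$$\psi(z)\le d_i+w_in+2c_is_i+c_i\frac n{1+n}. \tag{19}$$

If $s_i=0$, this follows from (15). Suppose $s:=s_i>0$. Write $z=z'+z''$, where $z'=\sum_{j\le i}\xi_je_j$ and $z''$ is orthogonal to $e_1,\dots,e_i$. Both $K$ and $\bar S$ respect this splitting, so

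$$z^T\bar Sz\le w_in+z''^T\bar Sz''.$$

Put $C=\bar B-(I+K)^{-1}\succeq0$ and

$$b_0=z^T(I+K)^{-1}z\le n,\qquad b_1=z^TCz,\qquad b_2=\sum_{j\le i}\frac{\xi_j^2}{s_j},\qquad \ell=\|z''\|^2+sb_2.$$

By (5), $z'^TCz'\le z'^T\bar Bz'\le b_2$. The triangle inequality for the seminorm of $C$ then gives $z''^T\bar Bz''\le b_0+(\sqrt{b_1}+\sqrt{b_2})^2$.

We also have $\ell\le(1+s)b_0$. Indeed, $K\preceq sI$ on the orthogonal complement of $e_1,\dots,e_i$, and $s/s_j\le(1+s)/(1+s_j)$ for $j\le i$.

Apply (6) to $z''$, and then use Cauchy–Schwarz:

$$\frac{z''^T\bar Sz''}{r_i}\le sb_0+\big(\sqrt\ell+\sqrt{sb_1}\big)^2\le sb_0+(1+b_0+b_1)\Big(\frac{\ell}{1+b_0}+s\Big).$$

Since $z^T\bar Bz=b_0+b_1$, it follows that

$$\frac{z^T\bar Sz}{1+z^T\bar Bz}\le w_in+r_i\Big(\frac n{1+n}+3s\Big).$$

Now (17) gives (19).

By (7), $0\le c_i-w_i\le\kappa w_is_i$. Using $n/(1+n)\le\sqrt n/2$ and the arithmetic–geometric mean inequality,

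$$c_i\frac n{1+n}\le w_in+\frac12\sqrt{\kappa\,w_in\,(c_i-w_i)s_i}\le w_in+\frac{\sqrt\kappa}4\big(w_in-w_is_i+c_is_i\big).$$

Insert this in (19), take $z=z_i$, and sum over $i$. By (8) and (18), $\sum_i\psi(z_i)\le(5+\sqrt\kappa/4)f(K)$. Lemma 1 completes the proof.

**Part (b).** Now $w_i=w$ for all $i$. If some $s_i=0$, then (15), (18) and Lemma 1 give $D^*\le2D(G)$. So assume that all $s_i>0$. Call a pair $(c,d)$ of positive numbers *valid* if $\psi(z)\le d+c\|z\|^2$ for all $z$.

*Step 1: each $(c_i,d_i)$ is valid.* Write $z=z_0+\xi e_i$ with $z_0\perp e_i$. Put $n=\|z\|^2$ and $b=z^T\bar Bz$. Apply (6) to $z_0$, and use $w=r_i(1-s_i\alpha_i)\le r_i(1-s_i\beta_i)$. This gives the first inequality in

$$z^T\bar Sz\le r_i\big(n+s_ib-2s_i\xi\,z^T\bar Be_i\big)\le r_i\big(\sqrt n+\sqrt{s_ib}\big)^2\le r_i(n+s_i)(1+b).$$

The second uses $|z^T\bar Be_i|\le\sqrt{b\beta_i}$ and $s_i\beta_i\le1$, and the third is Cauchy–Schwarz. Validity follows from (17).

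*Step 2: the points $(\sqrt c,\sqrt d)$ of valid pairs form a convex set.* Fix $z$ with $\psi(z)>0$, and let $n_0=\|z\|^2$. On the ray through $z$, as a function of the squared length, $\psi$ has the form $\gamma(n)=\log\frac{1+(a+b)n}{1+bn}$ with $a,b>0$. The integral formula for the logarithmic mean gives

$$\frac n{\gamma(n)}=\frac1a\int_0^1\big(1+(a+b)n\big)^\vartheta(1+bn)^{1-\vartheta}\,d\vartheta.$$

This function is positive, increasing and concave. Its tangent at $n_0$ is therefore $\xi^2+\zeta^2n$ for some $\xi,\zeta>0$. Thus $\gamma(n)\ge n/(\xi^2+\zeta^2n)$, with equality at $n_0$. Moreover,

$$\min_{n>0}\frac{(\xi^2+\zeta^2n)(d+cn)}n=\big(\xi\sqrt c+\zeta\sqrt d\big)^2.$$

Hence every valid pair satisfies $\xi\sqrt c+\zeta\sqrt d\ge1$. Conversely, this inequality implies $\psi(z)\le d+cn_0$. The inequality is linear in $(\sqrt c,\sqrt d)$ and $z$ was arbitrary, which proves convexity.

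*Step 3: interpolation.* Let $\bar c=\min_id_i/s_i$, attained at the index $o$. By (7) and (8), $\bar c\ge c_o\ge w(1+s_o)$. So $(\bar c,d_o)$ is valid, and $d_o=\bar cs_o\le\bar c(\bar c-w)/w$.

Put $R=1+(16\kappa)^{1/6}/3$, so that $(R-1)^3=4\sqrt\kappa/27$. We claim that for all $i$ and $z$,

$$\psi(z)\le(R^2+1)d_i+R^2\bar c\,(\|z\|^2-s_i). \tag{20}$$

Write $c_i=k^2\bar c$ with $k>0$. If $k\le R$, then (20) follows from Step 1 and $\bar cs_i\le d_i$.

Suppose $k>R$. By (7) and (8),

$$d_i\ge c_is_i\ge\frac{c_i(c_i-w)}{\kappa w}\ge\frac{k^4d_o}{\kappa}.$$

Combine $(\bar c,d_o)$ and $(c_i,d_i)$ as in Step 2, giving the first pair the weight $\vartheta=(k-R)/(k-1)$. The result is a valid pair $(R^2\bar c,d)$ with

$$\sqrt{d/d_i}\le1+\frac{\vartheta\sqrt\kappa}{k^2}\le1+\sqrt\kappa\,\frac{k-R}{(k-1)^3}\le1+\frac{4\sqrt\kappa}{27(R-1)^2}=R.$$

The last inequality holds because $(k-R)/(k-1)^3$ is largest at $k-1=\frac32(R-1)$. Since also $R^2\bar cs_i\le c_is_i\le d_i$, we obtain (20).

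Sum (20) with $z=z_i$. By (8) and (18), $\sum_i\psi(z_i)\le(R^2+1)f(K)$. Lemma 1 completes the proof.

**Part (c).** Here $B=I$ and $\bar B=(I+K)^{-1}$. Let $k$ be the number of nonzero columns. Extend $e_1,\dots,e_k$ to an orthonormal eigenbasis of $\bar S$. This basis also diagonalizes $K$, $\bar B$, $\bar A$, and therefore $S$. Write $Se_j=a_je_j$, with $a_{k+1}\ge\dots\ge a_q$. Put $s_j=0$ for $j>k$, and extend the definitions of $\alpha_j,\beta_j,\omega_{ij}$ to the whole basis.

For $i\le k$ and $i<j\le q$,

$$(\alpha_j-\beta_j)-(\alpha_i-\beta_i)\le(s_i-s_j)\,\omega_{ij}.$$

This is (16) when $j\le k$, and it follows from (14) with $z=e_j$ when $j>k$. Since $(s_i-s_j)\beta_i\beta_j=\beta_j-\beta_i$, it reduces to $1/\alpha_i-s_i\le1/\alpha_j-s_j$. But $1/\alpha_j-s_j=1/(1+a_j)$, so $a_1\ge\dots\ge a_q$.

Put $a_j=0$ for $j>q$, and take $K_*$ and $n_i$ from Appendix A. For positive semidefinite matrices, Horn's inequality implies $\det(I+C_1C_2)\le\prod_i(1+\lambda_i(C_1)\lambda_i(C_2))$, with both spectra in decreasing order [12, Chapter 9]. Therefore

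$$2D^*=\log\det\big(I+SK_*(I+K_*)^{-1}\big)\le\sum_{i\le t}\log\Big(1+\frac{a_in_i}{1+n_i}\Big).$$

The right side is concave in $(n_i)$ and equals $f(K)$ at $(s_i)$. Its $i$th partial derivative there equals $w_i$ for $i\le k$, and is at most $w_i$ for $i>k$ by (15). By (12), the right side is thus at most $f(K)+\sum_iw_i(n_i-s_i)\le f(K)$. ∎

## Appendix D. Proof of Lemma 3

The sphere is compact, and $\tau/\delta\to1$ uniformly as $\delta\to0$. Taylor's formula gives $D(G^+)-D(G)=\tau\|\eta\|^2(1+O(\delta))$, while $\|G^+-G\|\le\tau\|\eta\|$. For small $\delta$, therefore,

$$D(G^+)-D(G)\ge\tfrac12\|\eta\|\,\|G^+-G\|,$$

and the gain is unchanged only if $G^+=G$.

By [10], a bounded sequence converges if it satisfies these two conditions for a real analytic function and its gradient. We apply this to $D(G)-\frac12\mu(G)(\|G\|^2-1)$, which has value $D$ and gradient $\eta$ on the sphere. The limit is fixed by (9), so it is critical.

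By [11, Theorem 2], if a $C^1$ self-map of a manifold has everywhere nonsingular differential, then only a null set of starts converges to fixed points at which the differential has an eigenvalue of modulus above one. For small $\delta$, the map (9) is $C^1$-close to the identity, so its differential is nonsingular. At a critical point the differential is $I+\tau\operatorname{Hess}D$. It has an eigenvalue above one unless the point is a second-order point. ∎

## Appendix E. The State Map and Proof of Lemma 4

*The state map.* Put $A_0=(1+\epsilon)\kappa$ and $B_0=\kappa$. For $j\ge1$, put $A_j=1+\epsilon a_j$ and $B_j=1$. For $0\le j\le J$, define

$$\Gamma_j=A_j(Q_{vv}+GAG^T)^{-1}-B_j(Q_{vv}+GBG^T)^{-1}.$$

By (2), $\nabla D=[\Gamma_0Y,\Gamma_1h_1,\dots,\Gamma_Jh_J]$. Hence (9) becomes

$$Z^+=T_0ZT_0,\qquad h_j^+=T_jh_j,\qquad T_j=\frac{I+\tau(\Gamma_j-\mu(G)I)}{\sqrt{1+\tau^2\|\eta\|^2}}. \tag{21}$$

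The quantities $\Gamma_j$, $\mu(G)$, $\|\eta\|^2$ and $\tau$ are smooth functions of the state and do not involve $N$. Every state occurs already for $N=t$. So Lemma 3 gives monotonicity and convergence of the states, with a step threshold independent of $N$. We also take $\delta$ small enough that every $T_j$ is positive definite at every state.

We record two consequences for later use.

(E1) Suppose $Z$ and $\Gamma_0$ are diagonal along an orbit, with $Z\succ0$. Then at the limit $(\Gamma_0)_{ii}\le\mu(G)$, with equality if $Z_{ii}>0$. Indeed, by (21), a reverse strict inequality would make the positive bounded sequence $Z_{ii}$ grow geometrically. The equality case follows from $\eta=0$.

(E2) For fixed $t$ and $J$, the state of a random start lies in any given neighborhood of $\sigma_0=(I/t,0,\dots,0)$ with probability at least $1-e^{-cN}$, for some $c>0$ and all large $N$. To see this, write the start as a normalized Gaussian matrix and apply Bernstein's inequality.

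*Proof of Lemma 4.* We may take $N=t$. At $G^\circ$ the matrices $\bar A$ and $\bar B$ are diagonal. Split $E=E'+E''$ according to measured and unmeasured coordinates. By (13),

$$\mathcal Q(E)=\mathcal Q(E')+\sum_i\sum_{l\text{ unmeasured}}\chi_{li}E_{li}^2.$$

By (14), $\chi_{li}$ has the sign of $S_{ll}/(1+s_iB_{ll})-r_i$. For a coordinate design, $\log(1+r_is_i)=f_{[i]}(s_i)$. So this is the sign of the change in gain when row $i$ moves to coordinate $l$. It is negative unless both coordinates are noisy. In that case it is zero, and the perturbation is an infinitesimal rotation of the noisy coordinates.

It remains to treat $\mathcal Q(E')$.

- In white noise, $\bar S=wI$ on the measured coordinates. Thus $\mathcal Q(E')=-\frac12\sum_{i,j}\omega_{ij}(e_i^T\Delta e_j)^2\le0$. Equality forces $E'=X\Omega$ with $\Omega$ skew-symmetric, which is an infinitesimal rotation of the rows.
- If only noisy coordinates are measured, then $Y$ is invertible and $E'$ changes only $Y$. The Lagrangian is
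$$\log\det(Q_{vv}+A_0Z)-\log\det(Q_{vv}+B_0Z)-\mu\operatorname{tr}Z.$$
Its gradient in $Z$ vanishes at $G^\circ$. Its Hessian in $Z$ is negative definite, because $(Q_{vv}/A_0+Z)^{-1}\succ(Q_{vv}/B_0+Z)^{-1}\succ0$. So $\mathcal Q(E')\le0$, with equality only for infinitesimal rotations of the noisy coordinates.

The Hessian is therefore negative definite transverse to the compact set of rotations of $G^\circ$. These are the rotations of the noisy coordinates and, in white noise, of the rows. Their states form a compact set $\mathcal O$ of fixed points of (21). This set has a compact neighborhood $U$ such that $D<D(G^\circ)$ on $U\setminus\mathcal O$. In particular, $G^\circ$ is a local maximum for every $N\ge t$.

Choose an open set $U'$ with $\mathcal O\subset U'\subset U$ that (21) maps into $U$. Let $V$ be the set of states in $U'$ whose gain exceeds $\sup_{U\setminus U'}D$. Then $V$ is open and contains $\mathcal O$. Since the gain never decreases, $V$ is mapped into itself. ∎

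## Appendix F. Proof of Theorem 2

Use Example 1 with $N=q-1$. The design $G^\circ$ lies on the sphere and is critical by the choice of the $\nu_i$. The fraction in (11) equals $\sqrt\kappa$ at $s_1$ and is larger at $s_2$, while $a_1<\sqrt\kappa$. So Lemma 4 applies.

*The search.* Along the orbit of $\sigma_0$, we have $h_1=0$, and $Z=\operatorname{Diag}(\pi_1,\dots,\pi_t)$ is positive definite. On such diagonal states $2D=\sum_if_0(\pi_i/\nu_i)$, and $(\Gamma_0)_{ii}$ is the $i$th partial derivative of this strictly concave function.

By (E1), the limit satisfies the optimality conditions for this function on the simplex. It is therefore the unique maximizer $\pi_i=\nu_is_i$, which is the state of $G^\circ$. So the orbit of $\sigma_0$ enters $V$ after finitely many steps. By continuity, so does every orbit starting in some neighborhood of $\sigma_0$. Monotonicity and (E2) give the probability claim.

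*The ratio.* Put $k=\sqrt\kappa$. Compare $G^\circ$ with the design that gives all the power to row 1 and measures the clean coordinate. This shows $2D^*\ge f_1(1/\nu_1)$. As $\epsilon\to0$,

$$\frac{2D(G^\circ)}\epsilon\to\frac k{1+k}+\frac{(t-1)\kappa s_2}{1+\kappa s_2},\qquad
\frac1{\nu_1}\to n:=\frac1k+\frac{(t-1)s_2(1+k)^2}{(1+\kappa s_2)^2},$$

and $f_1(1/\nu_1)/\epsilon\to kn/(1+n)$.

Take

$$s_2=\frac{k-1}{(t-1)\,k\,(1+k)^2}<s_1$$

and let $t\to\infty$. Then $n\to1$, and the limiting value of $2D(G^\circ)/\epsilon$ tends to $2k^2/(1+k)^2$. The ratio of the two gains therefore tends to $(1+k)^2/(4k)$. It exceeds $\rho$ if we first fix $t$ large and then fix $\epsilon$ small. Neither choice depends on $q$.

For $t=2$, take $s_2=1/\kappa$ instead. The limit of $2D(G^\circ)/\epsilon$ is below $3/2$, and $n>1/4$. The limiting ratio exceeds $2k/15>k/8$. ∎

## Appendix G. Proof of Theorem 3

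Use Example 2 with $N=q-t$.

*The ratio.* After division by $\epsilon$, the equation defining $a_1$ reduces at $\epsilon=0$ to $a_1/m^2=\kappa/m^4$. By the implicit function theorem it has a solution with $a_1\to4m$ as $\epsilon\to0$. Since $t-1<2m$,

$$\lim_{\epsilon\to0}\frac{2D(G^\circ)}\epsilon\le4(m-1)+2m=6m-4.$$

Compare with the design that measures all $t$ clean coordinates at $s_i=L/t$. Since $t\ge2m$ and $L\ge m-1$,

$$\lim_{\epsilon\to0}\frac1\epsilon\sum_{j=1}^tf_j(L/t)=4m\,\frac{tL}{t+L}\ge\frac{8m^2(m-1)}{3m-1}. \tag{22}$$

For $m\ge3$, the limiting ratio is at least

$$\frac{4m^2(m-1)}{(3m-1)(3m-2)}>\frac{4m}9-\frac8{81(m-1)}>\frac{(16\kappa)^{1/3}}9-\frac1{20}.$$

*The trap.* The right side of (22) is at least $2m^2>t$, whereas $f_0<\epsilon$. So for small $\epsilon$,

$$f_1(L/t)>f_0(L/t). \tag{23}$$

The design $G^\circ$ is critical by the choice of $a_1$. Each move considered in Lemma 4 lowers the gain:

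- Moving row 1 to another clean coordinate does so because $a_j<a_1$.
- Moving row 1 to a noisy coordinate does so by (11) and (23), since $s_1>L/t$.
- Moving another row to a clean coordinate does so by (11) for small $\epsilon$. The fraction there equals $4m(1+s_2)$ at $s_2$, while $a_j\to4m$.

Fix $\epsilon$ small enough for all these inequalities, and let $V$ be given by Lemma 4. The state $\sigma_0$ is now a saddle. We follow the search past it in three steps.

*Step 1: the unstable manifold.* The state $\sigma_0$ is fixed, and there $T_j=\lambda_jI$ with $\lambda_0=1$. Put $\bar s=L/t$. The sign of $\lambda_j-1$ is that of

$$\frac{1+A_j\bar s}{1+A_0\bar s}-\frac{1+B_j\bar s}{1+B_0\bar s},$$

which is the sign of $f_j(\bar s)-f_0(\bar s)$. Thus $\lambda_1>1$ by (23). Also $\lambda_1>\lambda_j>0$ for $j\ge2$, since $A_1>A_j$.

Restrict (21) to the invariant set $h_2=\dots=h_t=0$. Near $\sigma_0$, use $h_1$ and the traceless part of $Z$ as coordinates. The linearization multiplies $h_1$ by $\lambda_1$. It multiplies the traceless part by $1+2\tau L^2f_0''(\bar s)/t$, which lies in $(0,1)$ for small $\delta$.

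So $\sigma_0$ is hyperbolic for the restricted map, and the unstable manifold theorem [13, Chapter 5] applies. In a small product of balls, the states with an infinite backward orbit in that product form a graph over $h_1$, and their backward orbits tend to $\sigma_0$.

The map commutes with all orthogonal transformations of the rows. Hence the point of the graph above $h_1$ is fixed by every such transformation that fixes $h_1$. Up to a row rotation, each point of the graph other than $\sigma_0$ therefore has the form

$$Z=\operatorname{Diag}(\pi_0,\pi_2,\dots,\pi_2),\qquad h_1=(\sqrt{\pi_1},0,\dots,0)^T,\qquad\pi_0,\pi_1,\pi_2>0. \tag{24}$$

*Step 2: these points enter $V$.* The map (21) preserves the form (24). The orbit of such a point of the graph converges to a critical state whose gain exceeds that of $\sigma_0$. At the limit,

$$2D=\log\frac{L^{-1}+A_0\pi_0+A_1\pi_1}{L^{-1}+B_0\pi_0+B_1\pi_1}+(t-1)f_0(L\pi_2)>t\,f_0(L/t).$$

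The first term cannot equal $f_0(L(\pi_0+\pi_1))$, since the inequality would then contradict the concavity of $f_0$. This excludes $\pi_1=0$.

It also excludes the case that $\pi_0$ and $\pi_1$ are both positive. On a segment with $\pi_0+\pi_1$ constant, a linear-fractional function with an interior critical point is constant. The first term would then equal its value at the endpoint $\pi_1=0$.

Hence $\pi_0=0<\pi_1$. By criticality and (E1), the limit maximizes the strictly concave function $f_1(L\pi_1)+(t-1)f_0(L\pi_2)$ subject to $\pi_1+(t-1)\pi_2=1$ and $\pi_1,\pi_2\ge0$. It is thus the state of $G^\circ$, and the orbit enters $V$.

*Step 3: random starts enter $V$.* Fix $C>0$. We claim that every state close enough to $\sigma_0$ eventually enters $V$, provided that $h_1\ne0$ and $\|h_j\|\le C\|h_1\|$ for $j\ge2$.

Suppose instead that a sequence of such states tends to $\sigma_0$ and that none of their orbits enters $V$. Choose a small closed neighborhood $U$ of $\sigma_0$ on which Step 1 applies and on which

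$$T_1\succeq\lambda I,\qquad T_j\preceq\lambda'I\quad(j\ge2),\qquad\lambda>\max(1,\lambda').$$

Each orbit leaves $U$, because $\|h_1\|$ grows geometrically there. Let $k_l$ be the last time before the $l$th orbit first leaves. Then $k_l\to\infty$, since $\sigma_0$ is fixed. At each time $k\le k_l$, we have $\|h_j\|\le C(\lambda'/\lambda)^k$ for $j\ge2$.

Pass to a diagonal subsequence along which the states at time $k_l-i$ converge for every $i\ge0$. The limits form an infinite backward orbit in $U$ with $h_2=\dots=h_t=0$. Its endpoint is not $\sigma_0$, because the image of the endpoint is not interior to $U$. By Steps 1 and 2, the endpoint enters the open set $V$ in finitely many steps. By continuity, so does the $l$th orbit for large $l$ in the subsequence. This contradiction proves the claim.

For a random start, $h_1\neq0$ almost surely, and the law of $\max_{j\ge2}\|h_j\|/\|h_1\|$ does not depend on $N$. Let $N\to\infty$ using (E2), and then let $C\to\infty$. The probability of entering $V$ tends to one. On that event, monotonicity shows that no iterate has gain above $D(G^\circ)$. ∎
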